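# Win-Lose Nash Equilibria with Probabilities of Nearly Derangement Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge4$ we construct an $n$-player, 2-action game with payoffs in $\{0,1\}$ whose only Nash equilibrium is fully mixed and has no probability expressible by radicals. For large $n$, every probability has algebraic degree $!m$ (the derangement number) and Galois group $S_{!m}$, where $m=n-O(\log n)$. We also obtain degree exactly $!n$ and Galois group $S_{!n}$, for every $n\ge4$, with integer payoffs of polynomially many bits.

*Keywords:* Nash equilibrium, win-lose game, algebraic degree, Galois group

## 1. Introduction

A 2-player game with integer payoffs always has a Nash equilibrium (NE) with rational probabilities. With three players, irrational probabilities can be unavoidable (Bilò and Mavronicolas, 2014). Orzech and Rinard (2025) showed that from four players on, radicals do not suffice either. For every $n\ge4$ they gave a 2-action game with payoffs in $\{0,1,2\}$ and a unique NE in which every probability is *irradical*, that is, algebraic but not expressible by radicals. These probabilities have degree 6 or 26, whatever the value of $n$.

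Orzech and Rinard (2026) raised the degree to $!n$, the number of permutations of $n$ elements without fixed points. Their proof uses Hilbert's irreducibility theorem and gives integer payoffs with no bound on their size. This leaves the question of whether large degrees need large payoffs. We show that the payoffs 0 and 1 already give almost the same degree.

**Theorem 1.1.** *For every $n\ge4$ there are an integer $d_n\ge5$ and an $n$-player, 2-action game such that:*

1. *all payoffs are in $\{0,1\}$;*
2. *the game has a unique NE, and this NE is fully mixed;*
3. *every probability in the NE has degree $d_n$ and Galois group $S_{d_n}$, and so is irradical.*

*For all sufficiently large $n$ one can take $d_n={!m}$ with $m=n-O(\log n)$. In particular, $d_n\ge {!n}/n^{O(\log n)}$.*

A fully mixed NE that is an isolated complex solution of the indifference equations has degree at most $!n$ (Section 2.1). Among such equilibria, the degree in Theorem 1.1 is therefore optimal up to $O(\log n)$ players. We do not determine whether payoffs in $\{0,1\}$ can give exactly $!n$. We do reach $!n$ with short payoffs, which is the result of Orzech and Rinard (2026) with a payoff bound added.

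**Theorem 1.2.** *For every $n\ge4$ there is an $n$-player, 2-action game with nonnegative integer payoffs of $O(n^{42})$ bits that has a unique NE. This NE is fully mixed. Each of its probabilities has degree $!n$, Galois group $S_{!n}$, and a minimal polynomial with $!n+1$ nonzero coefficients.*

The exponent 42 is not optimized. The games in Theorem 1.1 are described by $n2^n$ bits, and yet every player must sample with a probability of degree $n^{(1-o(1))n}$, which is superpolynomial in that length.

For small $n$ the games are explicit and can be checked by hand. For example, in our 4-player game the first player uses action 0 with probability $s/(1+s)\approx0.517$, where $s$ is the positive root of
$$s^5+2s^4+2s^3-2s^2-3s-1.$$

To prove Theorem 1.2 we choose indifference equations that are $p$-adically close to one explicit system and, after scaling, close over the reals to another. The first condition makes the Galois group 2-transitive. The second supplies a transposition and makes the NE unique. We then replace the payoffs by their binary digits, using $O(\log n)$ extra players whose probabilities generate the same number field.

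Several ingredients come from earlier work. The first of the two systems is a product system of the kind used by McKelvey and McLennan (1997) to count equilibria. From Orzech and Rinard (2026) we take the use of perturbed cyclic matching pennies for uniqueness, and of a shift to make all coefficients nonzero. Our copying gadget extends the game $H_3$ of Orzech and Rinard (2025). Auxiliary players that perform arithmetic also appear in Datta (2003) and Vigeral and Viossat (2016). General payoffs are simulated by win-lose payoffs, in other settings, by Abbott, Kane and Valiant (2005) and by Ianovski and Ong (2018).

The irreducibility argument follows the auxiliary polynomial proof of Sprindžuk's theorem on specialization at prime powers (Dèbes, 1986; see also Bilu and Masser, 2006). It includes a comparison of heights in the manner of Habegger (2016). We need bounds in terms of the size of the equations rather than the number of their solutions, so we give the argument in full. The general estimate of Cluckers et al. (2023, Theorem 1.10), for instance, has a factor exponential in the degree, which is too large here.

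**Paper organization.** Section 2 contains the setup and the algebra we use. Sections 3 and 4 give explicit win-lose games for every $n\ge4$. Section 5 proves the specialization bound, and Section 6 uses it to prove Theorem 1.2. Section 7 completes the proof of Theorem 1.1.

## 2. Setup and lemmas

Each player $i$ has actions 0 and 1 and plays action 0 with probability $x_i$. We write $\bar x=1-x$ and call $x/\bar x$ the *odds* of $x$. We often name a player by their probability.

Let $f_i$ be player $i$'s expected payoff from action 0 minus that from action 1. A profile $x$ is a NE if and only if, for every $i$,
$$f_i(x)>0\Rightarrow x_i=1,\qquad f_i(x)<0\Rightarrow x_i=0.$$
A NE always exists by Nash's theorem, so to prove uniqueness we only show that there is at most one.

A *system* is an $n$-tuple of multi-affine polynomials in $n$ variables whose $i$-th member does not involve the $i$-th variable. Let $W$ be the vector space of systems. Every real system $f$ comes from a game: at each pure profile, pay player $i$ the amount $\max(f_i,0)$ for action 0 and $\max(-f_i,0)$ for action 1. We define all our games this way. If every $f_i$ takes values in $\{-1,0,1\}$ at the vertices of the cube, the payoffs are in $\{0,1\}$ and the game is *win-lose*.

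**Definition 2.1.** Let $A,B$ be multi-affine polynomials with values in $\{0,1\}$ at the vertices. An *$(A,B)$-cycle* consists of $\ell\ge2$ players $c_1,\dots,c_\ell$, not appearing in $A$ or $B$, with
$$f_{c_1}=A\bar c_\ell-Bc_\ell,\qquad f_{c_j}=Bc_{j-1}-A\bar c_{j-1}\quad(2\le j\le\ell).$$
These players have payoffs in $\{0,1\}$.

**Lemma 2.2.** *Consider a NE of a game containing an $(A,B)$-cycle. If $A+B>0$ at this NE, then $c_1=A/(A+B)$. If $A,B>0$, then every $c_j$ has odds $A/B$.*

*Proof.* Put $\theta=A/(A+B)$. Then $f_{c_1}$ has the sign of $\theta-c_\ell$, and for $j\ge2$, $f_{c_j}$ has the sign of $c_{j-1}-\theta$. If $c_1>\theta$, then $c_2=\dots=c_\ell=1>\theta$, so $c_1=0$, a contradiction. The case $c_1<\theta$ is symmetric. If $0<\theta<1$, then $c_1$ mixes, so $c_\ell=\theta$. Then $c_\ell$ mixes, so $c_{\ell-1}=\theta$, and so on. ∎

### 2.1. Algebra background

The Galois group of an algebraic number is that of its minimal polynomial over $\mathbb Q$. If it is $S_d$ with $d\ge5$, the number is irradical.

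**Lemma 2.3.** *Let $K$ be a number field of degree $d$ whose Galois closure has group $S_d$. Every irrational element of $K$ has degree $d$ and Galois group $S_d$.*

*Proof.* The subgroup $S_{d-1}$ is maximal in $S_d$, so the only subfields of $K$ are $\mathbb Q$ and $K$. ∎

A solution of $N$ equations in $N$ unknowns is *nonsingular* if the Jacobian determinant is nonzero there. Such a solution is isolated. We use the following standard facts. For the last two see Bombieri and Gubler (2006, Chapter 1 and Section 2.9).

**Bézout bounds.** The irreducible components of the zero set of $N$ polynomials of degree at most $\delta$ have degrees summing to at most $\delta^N$. By the multihomogeneous Bézout theorem, $n$ multi-affine equations in $n$ unknowns have at most $n!$ isolated solutions over an algebraically closed field, and a system in $W$ has at most $!n$. The conjugates of an isolated solution of a rational system are again isolated solutions, so its coordinates have degree at most $!n$.

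**Siegel's lemma.** Consider $a$ homogeneous linear equations in $b>a$ unknowns, with integer coefficients of absolute value at most $T\ge1$. They have a nonzero integer solution with entries of absolute value at most $(bT)^{a/(b-a)}$.

**Heights.** Let $h$ be the absolute logarithmic Weil height. For a tuple $z$, let $h(z)$ be the height of $(1:z_1:\dots:z_N)$. Then $h(z)\le\sum_i h(z_i)$, and $h(\beta^r)=r\,h(\beta)$ for integers $r\ge1$.

Write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. Suppose $P,Q\in\mathbb Z[t,X_1,\dots,X_N]$ have degree at most $a$ in $t$ and total degree at most $\delta$ in $X$. If $\tau$ is a positive integer and $Q(\tau,z)\ne0$, then
$$h\left(\frac{P(\tau,z)}{Q(\tau,z)}\right)\le\log\max(\|P\|,\|Q\|)+a\log\tau+\delta\,h(z).\tag{1}$$
Finally, if $\beta\neq0$ and all its conjugates in $\overline{\mathbb Q}_p$ have absolute value at most $1/T$, then
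$$h(\beta)=h(1/\beta)\ge\log T.\tag{2}$$

All constants implied by $O(\cdot)$ are absolute.

## 3. Four players

Define the game $G_4$, with players $w,a,b,c$, by
$$f_w=1-2(ab+ac+bc)+4abc,\qquad f_a=w\bar c-\bar w\bar bc,$$
$$f_b=w-a,\qquad f_c=wa\bar b-\bar wb.$$
Its payoffs, with the players in the order $w,a,b,c$, are:

| actions | payoffs | actions | payoffs |
|---|---|---|---|
| 0000 | 0000 | 1000 | 1000 |
| 0001 | 0100 | 1001 | 1001 |
| 0010 | 0001 | 1010 | 1010 |
| 0011 | 1100 | 1011 | 0010 |
| 0100 | 0010 | 1100 | 1000 |
| 0101 | 1010 | 1101 | 0001 |
| 0110 | 1000 | 1110 | 0100 |
| 0111 | 1000 | 1111 | 0000 |

**Proposition 3.1.** *$G_4$ has a unique NE. It is fully mixed, and each of its probabilities has degree 5 and Galois group $S_5$.*

*Proof.* Consider a NE. There are 3 cases.

**Case 1: $w=0$.** Here $f_a=-\bar bc$, $f_b=-a$ and $f_c=-b$. If $b>0$ then $a=c=0$. If $b=0$ and $c>0$ then $a=0$. So at most one of $a,b,c$ is nonzero. This gives $f_w=1$, a contradiction.

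**Case 2: $w=1$.** Here $f_a=\bar c$, $f_b=\bar a$ and $f_c=a\bar b$. If $b<1$ then $a=1$ and hence $c=1$. If $b=1$ and $c<1$ then $a=1$. So at least two of $a,b,c$ equal 1. This gives $f_w=-1$, a contradiction.

**Case 3: $0<w<1$.** If $b=0$, then $a\ge w$, so $c=1$, so $a=0$, a contradiction. If $b=1$, then $a\le w$ and $c=0$, so $a=1$, a contradiction. Hence $b$ mixes and $a=w$. Then $f_a=0$, which forces $0<c<1$.

So the NE is fully mixed. Let $s$ be the odds of $w$. The equations $f_b=f_c=f_a=0$ show that the odds of $a,b,c$ are
$$s,\qquad \beta=\frac{s^2}{1+s},\qquad\gamma=\frac{s(1+s+s^2)}{1+s}.$$
Therefore
$$0=\frac{f_w}{\bar a\bar b\bar c}=(1+s)(1-\beta\gamma)+(1-s)(\beta+\gamma)=-\frac{P(s)}{1+s},$$
where $P(s)=s^5+2s^4+2s^3-2s^2-3s-1$. By Descartes' rule of signs, $P$ has exactly one positive root. So the NE is unique.

Since $P(0)=P(1)=P(-1)=-1$, the polynomial $P$ has no rational root, and a monic quadratic factor would have to be $s^2\pm s-1$. These take the values 11 and 5 at $s=3$, and neither divides $P(3)=431$. So $P$ is irreducible.

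Modulo 2, $P=(s^2+s+1)(s^3+s^2+1)$. By Dedekind's theorem the Galois group has an element of cycle type $(2,3)$, whose cube is a transposition. A transitive subgroup of $S_5$ containing a transposition is $S_5$. Finally, $\beta$ and $\gamma$ are irrational because $s$ has degree greater than 3. Lemma 2.3 completes the proof. ∎

## 4. Five players and up

For $n\ge5$, the game $G_n$ has a player $w$, a $(w,\bar w)$-cycle $a_1,a_2$, and a $(wa_1,\bar w\bar a_1)$-cycle $b_1,\dots,b_{n-3}$. For $w$ we set
$$f_w=\bar a_1\bar b_1-a_1b_1+\bar a_1b_1\,(b_2-\bar a_2\bar b_2).$$
At each vertex at most one of the three terms is nonzero, so $G_n$ is win-lose.

**Proposition 4.1.** *For $n\ge5$, $G_n$ has a unique NE. It is fully mixed, and each of its probabilities has degree 6 and Galois group $S_6$.*

*Proof.* If $w\in\{0,1\}$ in a NE, then Lemma 2.2 gives $a_1=w$ and then $b_1=w$. So $f_w=1-2w$, a contradiction.

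Hence $w$ mixes, with odds $s>0$. By Lemma 2.2 each $a_j$ has odds $s$ and each $b_j$ has odds $s^2$. Dividing $f_w$ by $\bar a_1\bar a_2\bar b_1\bar b_2$ gives
$$0=(1-s^3)(1+s)(1+s^2)+s^2(s^2+s^3-1)=1+s-s^6.$$
The polynomial $s^6-s-1$ has exactly one positive root. It is irreducible with Galois group $S_6$ (Osada, 1987). Both $s$ and $s^2$ are irrational, so Lemma 2.3 applies. ∎

## 5. A specialization bound

Let $F_1,\dots,F_N\in\mathbb Z[t,X_1,\dots,X_N]$ and $\Delta=\det(\partial F_i/\partial X_j)$. Let $L$ be a positive integer and $p$ a prime. Let $\Omega\subseteq\{1,\dots,L\}^N$ be a set of $E\ge1$ solutions of $F(0,X)=0$ such that $p\nmid\Delta(0,\omega)$ for all $\omega\in\Omega$.

By the formal implicit function theorem, each $\omega$ extends to a unique power series solution $\xi_\omega(t)$ with $\xi_\omega(0)=\omega$. Its coefficients lie in $\mathbb Q\cap\mathbb Z_p$. We assume:

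- **(S1)** $N\le L$, $E\le2^L$, and $\deg F_i\le L$ and $\|F_i\|\le2^L$ for all $i$.
- **(S2)** The tuples $\xi_\omega$, $\omega\in\Omega$, form a full set of conjugates over $\mathbb Q(t)$.

By (S2), the field $K=\mathbb Q(t,\xi_\omega)$ has degree $E$ over $\mathbb Q(t)$ and is independent of $\omega$ up to isomorphism. Let $C$ be its smooth projective curve, which is geometrically irreducible since $K\subseteq\mathbb Q((t))$. We regard $t,X_1,\dots,X_N$ as functions on $C$, and we count zeros and poles over $\overline{\mathbb Q}$ with multiplicity. Our last assumption is:

- **(S3)** Each $X_i$ has at most $LE$ poles on $C$.

**Proposition 5.1.** *There is an absolute constant $L_0$ such that the following holds. Assume (S1)–(S3) with $L\ge L_0$, and let $q$ be a power of $p$ with $\log q\ge L^{14}$. Then there is an integer $1\le u\le8L^6E$ such that, for $\tau=qu$, the $E$ points $\xi_\omega(\tau)\in\mathbb Z_p^N$ are distinct nonsingular solutions of $F(\tau,X)=0$ and are conjugate over $\mathbb Q$.*

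*Proof.* Throughout, $L$ is large. Let $\tau$ be a positive multiple of $q$, and put $z_\omega=\xi_\omega(\tau)$. Since $z_\omega\equiv\omega\pmod q$, these points are distinct and $\Delta(\tau,z_\omega)\ne0$. In particular they are algebraic.

Every polynomial relation in $K$ holds at the points $(0,\omega)$ and $(\tau,z_\omega)$. Since $\Delta\neq0$ there, they are smooth points of the image of $C$ in affine space, with local parameters $t$ and $t-\tau$ respectively. We identify them with points of $C$. The function $t$ has degree $E$, so the points $(\tau,z_\omega)$ make up its entire fiber over $\tau$. Hence the Galois group of $\mathbb Q$ permutes them. We must choose $\tau$ so that there is a single orbit.

**Step 1: a space of polynomials.** Monomials with all exponents below $L$ span the functions on $\Omega$. Choose $E$ of them, $\mu_1,\dots,\mu_E$, with $\det(\mu_b(\omega))\ne0$. Each has degree at most $L^2$.

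They are linearly independent over $\mathbb Q(t)$ in $K$. Otherwise there would be a relation with coefficients in $\mathbb Q[t]$, not all divisible by $t$, and evaluating it at the points $(0,\omega)$ would contradict our choice. Let $V_d$ be the $\mathbb Z$-span of the $dE$ monomials $t^a\mu_b$ with $0\le a<d$. Its nonzero elements are nonzero in $K$.

Counting poles with (S3), a polynomial $P$ that is nonzero in $K$ satisfies
$$\#\{\text{zeros of }P\text{ on }C\}\le(\deg_tP+L^2\deg_XP)\,E.\tag{3}$$
For $P\in V_d$ this is at most $(d+L^4)E$.

**Step 2: derivatives.** By Cramer's rule, $\Delta\cdot dX_i/dt=\Delta_i$ in $K$, where $\Delta$ and the $\Delta_i$ are integer polynomials of degree at most $L^2$ and norm $2^{O(L^2)}$. Let $\mathcal D=\Delta\,\partial_t+\sum_i\Delta_i\,\partial_{X_i}$. For an integer polynomial $P$ define
$$P_0=P,\qquad P_{r+1}=\Delta\,\mathcal DP_r-2rP_r\,\mathcal D\Delta.$$
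By induction, $P_r=\Delta^{2r}\,d^rP/dt^r$ in $K$. So the order of $P$ at $(0,\omega)$ or $(\tau,z_\omega)$ is the least $r$ for which $P_r$ does not vanish there.

Each step of the recursion raises the degrees in $t$ and in $X$ by at most $2L^2$. It multiplies the norm by at most $2^{O(L^2)}(\deg P_r+r+1)$. Below we always have $r,\deg P\le4^L$, and so
$$\|P_r\|\le\|P\|\,2^{O(rL^2)}.\tag{4}$$
Consequently, if $\deg_XP\le\delta$, vanishing to order at least $M$ at $(0,\omega)$ amounts to $M$ linear equations in the coefficients of $P$, with integer coefficients of absolute value at most
$$\exp\big(O(\delta L+ML^3)\big).\tag{5}$$

**Step 3: choosing $\tau$.** For each $i$ we look for $A_i,B_i\in V_{6L^5}$, not both zero, such that $X_i^{2L^3}A_i-B_i$ vanishes to order at least $9L^5$ at every $(0,\omega)$. These are $9L^5E$ equations in $12L^5E$ unknowns. By (5) and Siegel's lemma there is a solution with $\|A_i\|,\|B_i\|\le\exp(O(L^8))$.

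The polynomial $X_i^{2L^3}A_i-B_i$ has degree less than $6L^5$ in $t$ and at most $3L^3$ in $X$. It therefore has more zeros than (3) allows, and so
$$X_i^{2L^3}A_i=B_i\quad\text{in }K.$$
In particular $A_i\ne0$. The functions $A_1,\dots,A_N$ have at most $7L^6E$ zeros in total. So we can fix $1\le u\le8L^6E$ such that none of them vanishes at a point over $\tau=qu$.

Let $z$ be one of the $z_\omega$. By (1),
$$2L^3h(z_i)\le O(L^8)+6L^5\log\tau+L^2h(z).$$
Summing over $i$ gives $2L^3h(z)\le O(L^9)+6L^6\log\tau+L^3h(z)$. Since $\log\tau=\log q+O(L)$, we obtain
$$h(z)=O(L^3\log q).\tag{6}$$

**Step 4: there is one orbit.** Suppose not. Then there is an orbit $\{z_\omega:\omega\in\Omega'\}$ of size $k\le E/2$. Put
$$\rho=E/k\ge2,\qquad d=L^{10},\qquad M=\lfloor(d-1)\rho\rfloor.$$
Vanishing to order at least $M$ at $(0,\omega)$ for all $\omega\in\Omega'$ imposes at most $(d-1)E$ equations on $V_d$. By (5) and Siegel's lemma, some nonzero $P\in V_d$ satisfies them and has
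$$\log\|P\|=O(dML^3)=O(L^{23}\rho).$$

The points $(\tau,z_\omega)$, $\omega\in\Omega'$, are conjugate, so $P$ has the same order $r\ge0$ at each of them. By (3), $(M+r)k\le(d+L^4)E$. Hence $r\le2L^4\rho<M$.

Fix $z$ in the orbit and let $\beta=P_r(\tau,z)\ne0$. For each $\omega\in\Omega'$ the series $P(t,\xi_\omega(t))$ lies in $t^M\mathbb Z_p[[t]]$, so $P_r(t,\xi_\omega(t))$ lies in $t^{M-r}\mathbb Z_p[[t]]$. Every conjugate of $\beta$ is the value at $\tau$ of one of the latter series. By (2),
$$h(\beta)\ge(M-r)\log q\ge\big(L^{10}-O(L^4)\big)\rho\log q.$$
On the other hand, (1), (4), (6) and $\log q\ge L^{14}$ give
$$h(\beta)\le O(L^{23}\rho)+(d+2rL^2)\log\tau+(2r+1)L^2h(z)\le\big(L^{10}+O(L^9\rho)\big)\log q.$$
Together these yield $L^{10}(\rho-1)=O(L^9\rho)$. Since $\rho\ge2$, this is impossible for large $L$. ∎

## 6. Derangement degree with short payoffs

Fix $n\ge4$, and put $D={!n}$ and $E=D(D-1)$.

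### 6.1. The $p$-adic model

Define the system $F^0$ by
$$F^0_i=\prod_{j\ne i}(X_j-i).$$
Its solutions are the $D$ points $(\sigma(1),\dots,\sigma(n))$ with $\sigma$ a derangement. At each of them the Jacobian has one nonzero entry in every row and column. Each such entry is a product of nonzero integers of absolute value less than $n$.

For a system $U$, let $\xi_\sigma(t)$ be the power series solution of $F^0+tU=0$ that starts at $\sigma$. By the Bézout bound, these are all the nonsingular solutions of $F^0+tU$.

The next lemma is an effective Bertini statement. Testing irreducibility by linear algebra on a power series root follows Kaltofen (1995).

**Lemma 6.1.** *Let $B=n^{2n}$. There is a nonzero polynomial $\Phi$ on $W$, of degree at most $B^5$, such that for every integer system $U$ with $\Phi(U)\ne0$:*

1. *the $E$ pairs $(\xi_\sigma,\xi_{\sigma'})$ with $\sigma\ne\sigma'$ form a full set of conjugates over $\mathbb Q(t)$;*
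2. *each of the $2n$ coordinates has at most $3E$ poles on the corresponding curve.*

*Proof.* First let the coefficients of $U$ be indeterminates. Let $Z$ be the variety of triples $(f,x,y)$ such that $f\in W$, $f(x)=f(y)=0$, and $x,y$ differ in at least two coordinates. For such $x,y$ we have $x_{-i}\ne y_{-i}$ for every $i$, so $f_i(x)=f_i(y)=0$ are two independent linear conditions on $f_i$. Thus $Z$ is a vector bundle over an open subset of $2n$-space. It is geometrically irreducible, of dimension $\dim W$.

Distinct derangements differ in at least two places, so each triple $(F^0+tU,\xi_\sigma,\xi_{\sigma'})$ lies in $Z$. The coefficients of $F^0+tU$ are algebraically independent over $\mathbb Q(t)$, so each triple is a generic point of $Z$ over $\mathbb Q(t)$. Hence the $E$ pairs are conjugate over $\mathbb Q(t,U)$.

Fix an integer linear form that is injective on $\{1,\dots,n\}^{2n}$, and let $\theta(t)$ be its value on one fixed pair. Let $Q\in\mathbb Q(U)[t,Y]$ be irreducible with $Q(t,\theta)=0$. The values of the form on the $E$ pairs are distinct and conjugate, so $\deg_YQ\ge E$.

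We also have $\deg Q\le B$. Indeed, by nonsingularity the curve through $(t,\xi_\sigma,\xi_{\sigma'})$ is a component of the zero set of $2n$ equations of degree at most $n$, and a linear projection does not increase degree.

Let $R\in\mathbb Q(U)[t,Y]$ be nonzero, with $\deg R\le B$ and $\deg_YR<E$. The resultant of $Q$ and $R$ in $Y$ is nonzero and has degree at most $B^2$ in $t$. So $R(t,\theta)$ has order at most $B^2$ at $t=0$.

Now form the matrix whose columns list the coefficients of $t^0,\dots,t^{B^2}$ in the series $t^a\theta^b$, for $a+b\le B$ and $b<E$. We have just shown that it has full column rank. Since $\theta$ is a power series in the coefficients of $tU$, the entries are polynomials in $U$ of degree at most $B^2$. Let $\Phi$ be a nonzero maximal minor. Its degree is at most $(B+1)^2B^2\le B^5$.

Let $U$ be an integer system with $\Phi(U)\neq0$. As above, the specialized $\theta$ satisfies an irreducible equation of total degree at most $B$. Because $\Phi(U)\ne0$, this equation has degree at least $E$ in $Y$. So the fixed pair has at least $E$ conjugates over $\mathbb Q(t)$. Each conjugate is a pair of distinct nonsingular solutions, and there are exactly $E$ such pairs. This proves item 1.

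For item 2, consider the curve with function field $\mathbb Q(t,\xi_\sigma)$, and suppose $X_j$ is nonconstant on it. The points where $X_j$ takes a given general value are isolated solutions of $n$ multi-affine equations in the $n$ unknowns $t$ and $X_l$, $l\ne j$. So $X_j$ has degree at most $n!\le3D$. By item 1, the curve of pairs covers this curve with degree $D-1$, through either member of the pair. This gives the bound $3D(D-1)$. ∎

### 6.2. The real model

For $i\ge3$ and $j\ne i$, put $a_{ij}=2$ if $j=i-2$, and $a_{ij}=2i$ otherwise. For fixed $j$ these numbers are distinct. Define the system $H$ by
$$H_1=3\prod_{j\ne1}X_j-2^{n-3},\qquad H_2=3\prod_{j\ne2}(X_j-1)-1,$$
$$H_i=\prod_{j\ne i}(X_j-a_{ij})\quad(3\le i\le n).$$
Write $J_H$ for its Jacobian matrix.

**Lemma 6.2.** *$H$ has exactly $D$ complex solutions, and exactly two of them are not real. Each solution $z$ satisfies $\max_j|z_j|\le2n$ and $|\det J_H(z)|\ge3^{-n}$.*

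*Proof.* The equations $H_3=\dots=H_n=0$ hold exactly when there is an injection $\pi:\{3,\dots,n\}\to\{1,\dots,n\}$ with $\pi(i)\ne i$ and $X_{\pi(i)}=a_{i,\pi(i)}$. Fix $\pi$. Call these $n-2$ coordinates *pinned*, and let $X_k,X_l$ with $k<l$ be the two *free* coordinates.

For $\pi_0(i)=i-2$, all pinned values are 2. For any other $\pi$, they are all at least 2 and one is at least 6. Let $\delta$ be the minor of $J_H$ in rows $1,2$ and columns $k,l$. We solve $H_1=H_2=0$ in 4 cases.

**Case 1: $k\ge3$.** The equations read $X_kX_l=\alpha$ and $(X_k-1)(X_l-1)=\beta$, with $0<\alpha,\beta\le\frac13$. So $X_k,X_l$ are the roots, in either order, of $y^2-(1+\alpha-\beta)y+\alpha$. The discriminant is $(1-\alpha-\beta)^2-4\alpha\beta$.

The injection $\pi_0$ belongs to this case. For it, $\alpha=\beta=\frac13$, the discriminant is $-\frac13$, and the roots are nonreal of modulus $1/\sqrt3$. For $\pi\neq\pi_0$ we have $\min(\alpha,\beta)\le\frac19$, so the discriminant is at least $\frac{13}{81}$ and both roots lie in $(0,\frac43)$. For every $\pi$ in this case, $\delta$ is a nonzero integer times $X_k-X_l$.

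**Case 2: $k=1$, $l\ge3$.** $H_1$ determines $X_l\in(0,\frac16]$, and then $H_2$ determines $X_1\in[\frac35,1)$. Here $\delta$ is a nonzero integer times $X_l-1$.

**Case 3: $k=2$.** $H_2$ determines $X_l\in(1,\frac43]$, and then $H_1$ determines $X_2\in(0,\frac13)$. Here $\delta$ is a nonzero integer times $X_l$.

**Case 4: $k=1$, $l=2$.** $H_1$ determines $X_2\in(0,\frac16]$, and $H_2$ determines $X_1\in(1,\frac43]$. Here $\delta$ is a nonzero integer.

In all cases $|\delta|\ge\frac13$ and the free coordinates have modulus at most $\frac43$. In particular, a solution determines its $\pi$. The number of solutions for a given $\pi$ is 2 in Case 1 and 1 otherwise. This is also the number of ways to extend $\pi$ to a derangement, so there are $D$ solutions in total.

For $i\ge3$, row $i$ of $J_H$ has a single nonzero entry. It is in column $\pi(i)$ and has modulus at least $(2/3)^2$. Hence $|\det J_H|\ge\frac13(4/9)^{n-2}\ge3^{-n}$. ∎

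We use the maximum norm on $\mathbb C^n$ and the associated operator norm. Within distance 1 of a solution, $H$ and its first two derivatives are bounded by $n^{O(n)}$. By Lemma 6.2 and Cramer's rule we can therefore fix an integer $\Lambda\ge16$, with $\log\Lambda=O(n^3)$, such that for every solution $z$:

- $\|J_H(z)^{-1}\|\le\Lambda$;
- on the ball $\|X-z\|\le1$, the matrix $J_H$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz;
- on this ball, every system with coefficients of modulus at most 1 has values and Jacobian of norm at most $\Lambda$.

Let $\pi$ now be the derangement $(1\ 2)(3\ 4\ \cdots\ n)$, and let $z^*$ be the corresponding solution from Case 4. It is rational, with denominators $n^{O(n)}$. Put $\eta_1=\eta_2=\Lambda^{-3}$, and $\eta_j=\Lambda^{-5}$ for $j\ge3$.

**Lemma 6.3.** *Let $H'$ be a real system whose coefficients are within $\Lambda^{-7}$ of those of $H$.*

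1. *$H'$ has exactly $D$ nonsingular solutions, and exactly two of them are not real.*
2. *One of these solutions, $y$, has the following property. For any radii $r_j\in[\eta_j/2,\eta_j]$, there are signs such that the game*
$$f_i(x)=\pm H'_i(X),\qquad X_j=z_j^*+r_j(2x_j-1),$$
*has a unique NE. It is fully mixed and is given by $X=y$.*

*Proof.* Let $z$ be a solution of $H$, and put $\eta=\Lambda^{-3}$. On the closed ball of radius $\eta$ around $z$, consider the map
$$X\mapsto X-J_H(z)^{-1}H'(X).$$
Its derivative has norm at most $\Lambda(\Lambda\eta+\Lambda^{-6})\le\frac12$, and it moves $z$ by at most $\Lambda^{-5}\le\eta/4$. By the contraction principle, $H'$ has exactly one solution in this ball. That solution is nonsingular and lies within $\eta/2$ of $z$.

Taking $H'=H$ shows that the solutions of $H$ are more than $\eta$ apart. So the $D$ solutions of $H'$ just found are distinct, and by the Bézout bound there are no other nonsingular ones. If $z$ is real, so is the nearby solution, by uniqueness. If $z$ is not real, one of its coordinates has imaginary part $1/\sqrt{12}>\eta$, so the nearby solution is not real either. This proves item 1.

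Let $y$ be the solution near $z^*$, and consider the real box $|X_j-z_j^*|\le r_j$. We claim that $H_i$ has constant and opposite signs on the two faces $X_{\pi(i)}=z^*_{\pi(i)}\pm r_{\pi(i)}$, and that $|H_i|\ge\Lambda^{-5}/8$ on them.

For $i\ge3$, $H_i$ is $X_{\pi(i)}-z^*_{\pi(i)}$ times a factor of modulus at least $\frac14$ on the box, which gives the claim. For $i\le2$, first set $X_j=z_j^*$ for all $j\ge3$. Then $H_i$ is a nonzero integer times $X_{\pi(i)}-z^*_{\pi(i)}$, so it has modulus at least $\Lambda^{-3}/2$ on the two faces. Moving the coordinates $j\ge3$ within the box changes $H_i$ by at most $\Lambda^{-4}$, and the claim follows.

Since $|H_i'-H_i|\le\Lambda^{-6}<\Lambda^{-5}/8$ on the box, $H_i'$ has the same signs as $H_i$ on these faces. We can thus choose the sign of $f_i$ so that, whenever player $\pi(i)$ is pure, player $i$ strictly prefers the same action if $i\notin\{1,3\}$ and the opposite action if $i\in\{1,3\}$.

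Suppose some player is pure in a NE. Then so is everyone in that player's cycle of $\pi$. Going once around the cycle reverses the action exactly once, a contradiction. So every NE is fully mixed and gives a solution of $H'$ in the box. The only such solution is $y$. ∎

### 6.3. Proof of Theorem 1.2

**The equations.** Put $R=2B^5\Lambda^7$. A nonzero polynomial of degree at most $B^5$ cannot vanish on a grid with $B^5+1$ values in each coordinate. So there is a system $U'$ with coefficients in $\{0,\dots,B^5\}$ such that $U=RH+U'$ satisfies $\Phi(U)\ne0$. The coefficients of $U$ have $O(n^3)$ bits.

We apply Proposition 5.1 to the $2n$ equations
$$(F^0+tU)(X)=0,\qquad(F^0+tU)(Y)=0.$$
Let $\Omega$ be the set of ordered pairs of distinct derangements, and let $p$ be a prime with $n<p\le2n$. Then $p\nmid\Delta(0,\omega)$ for $\omega\in\Omega$. Take $L$ to be a sufficiently large constant multiple of $n^3$. Then (S1) holds, and Lemma 6.1 gives (S2) and (S3). Let $q$ be the least power of $p$ with $\log q\ge L^{14}$.

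We obtain an integer $\tau\ge q$ with $\log\tau=O(n^{42})$. Write $F^\tau=F^0+\tau U$. The points $\xi_\sigma(\tau)$ are $D$ distinct nonsingular solutions of $F^\tau$, and hence all of them. Their ordered pairs of distinct members are conjugate, so the Galois group of $\mathbb Q$ acts 2-transitively on them.

**The Galois group.** The coefficients of $F^0$ have absolute value at most $n^n\le\tau$. So the system
$$H'=\frac{F^\tau}{\tau R}=H+\frac{U'+F^0/\tau}{R}$$
satisfies the hypothesis of Lemma 6.3. By item 1 of that lemma, complex conjugation acts on the $D$ solutions as a transposition. A 2-transitive group containing one transposition contains all of them, so the group is $S_D$.

Let $y$ be the solution in item 2 of Lemma 6.3. The field $\mathbb Q(y)$ has degree $D$, and its Galois closure has group $S_D$. If a coordinate $y_j$ were rational, all $D$ solutions would share it. But the $j$-th coordinate of $\xi_\sigma(\tau)$ is congruent to $\sigma(j)$ modulo $p$, and $\sigma(j)$ varies with $\sigma$. So by Lemma 2.3, each $y_j$ has degree $D$ and Galois group $S_D$.

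**The game.** Let $Q_j$ be the minimal polynomial of $y_j$. Its derivatives of orders $0,\dots,D$ have at most $D^2$ roots in total. Among the $2D^2+1$ radii $\nu\eta_j/(4D^2)$, with $\nu$ an integer in $[2D^2,4D^2]$, choose $r_j$ so that neither $z_j^*-r_j$ nor $z_j^*+r_j$ is such a root.

The game in Lemma 6.3 has a unique NE $x$. It is fully mixed, and $\mathbb Q(x_j)=\mathbb Q(y_j)$. Up to scaling, the minimal polynomials of $x_j$ and $\bar x_j$, in a variable $T$, are
$$Q_j(z_j^*-r_j+2r_jT)\qquad\text{and}\qquad Q_j(z_j^*+r_j-2r_jT).$$
By Taylor's formula and the choice of $r_j$, all their coefficients are nonzero.

Finally, the vertices of the box have rational coordinates of $O(n^3)$ bits. The values of $F^\tau$ at these vertices therefore have a common denominator of $O(n^4)$ bits. Multiplying the payoffs by $\tau R$ and by this denominator gives nonnegative integers of $O(n^{42})$ bits, and does not change the NE. ∎

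## 7. From short payoffs to win-lose payoffs

We now add players who generate powers of 2. Their own probabilities must be irrational, so the powers of 2 appear only as ratios of their odds.

**Definition 7.1.** Let $k\ge1$, and let $G$ be an $m$-player, 2-action game whose polynomials $f_i$ take integer values of absolute value less than $2^{2^k}$ at the vertices. The game $\widetilde G$ has the players $x_1,\dots,x_m$ and the following $2k+1$ cycles of length two:

- an $(x_1,\bar x_1)$-cycle $c,c'$;
- for $0\le l<k$, a $(1-x_1\bar c,\;1)$-cycle $a_l,a_l'$;
- an $(a_0\bar a_0'+\bar a_0a_0',\;\bar a_0\bar a_0')$-cycle $b_0,b_0'$;
- for $0\le l<k-1$, a $(b_lb_l'\bar a_0,\;\bar b_l\bar b_l'a_0)$-cycle $b_{l+1},b_{l+1}'$.

For an integer $0\le e<2^k$ with binary digits $e_0,\dots,e_{k-1}$, put
$$I_e=\prod_{l:\,e_l=1}b_l\bar a_l\prod_{l:\,e_l=0}\bar b_la_l.$$
Expanding the vertex values of $f_i$ in binary, write $f_i=\sum_{0\le e<2^k}2^ef_{i,e}$. Here each $f_{i,e}$ is multi-affine, does not involve $x_i$, and has vertex values in $\{-1,0,1\}$. In $\widetilde G$, player $x_i$ has the polynomial
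$$\tilde f_i=\sum_eI_e\,f_{i,e}.$$

The $I_e$ are indicators of disjoint sets of pure profiles. So $\widetilde G$ is a win-lose game with $m+4k+2$ players.

**Proposition 7.2.** *Suppose $G$ has a unique NE, that it is fully mixed, and that each of its probabilities has degree $d\ge3$ and Galois group $S_d$. Then the same holds for $\widetilde G$.*

*Proof.* Consider any NE of $\widetilde G$. Lemma 2.2 gives $c=x_1$, even if $x_1$ is pure. Put $s=1-x_1\bar x_1\in[\frac34,1]$. Applying the lemma to the other cycles in order, we find:

- every $a_l$ and $a_l'$ has odds $s$;
- $b_0$ and $b_0'$ have odds $2s$;
- if $b_l$ and $b_l'$ have odds $2^{2^l}s$, then $b_{l+1}$ and $b_{l+1}'$ have odds $(2^{2^l}s)^2/s=2^{2^{l+1}}s$.

Therefore $b_l\bar a_l=2^{2^l}\bar b_la_l>0$ for all $l$. It follows that $I_0>0$ and $I_e=2^eI_0$, so $\tilde f_i=I_0f_i$. Thus $(x_1,\dots,x_m)$ is the NE of $G$. In particular $0<x_1<1$, and Lemma 2.2 also gives $c'=x_1$. All probabilities are now determined and lie in $(0,1)$.

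The added probabilities belong to $\mathbb Q(x_1)$. Since $x_1$ has degree greater than 2, $s$ is irrational, and hence so is every added probability. Lemma 2.3 completes the proof. ∎

**Proof of Theorem 1.1.** By Theorem 1.2 there is a constant $C\ge1$ such that the $m$-player game of that theorem has payoffs less than $2^{Cm^{42}}$. Given $n\ge4$, put
$$k=\lceil\log_2(Cn^{42})\rceil,\qquad m=n-4k-2.$$
Then $m=n-O(\log n)$, and $m\ge4$ for all sufficiently large $n$.

If $m\ge4$, apply Proposition 7.2 to the $m$-player game of Theorem 1.2. This gives an $n$-player win-lose game with the required properties and
$$d_n={!m}\ge\frac{m!}{3}\ge\frac{!n}{3n^{4k+2}}.$$
For the finitely many remaining $n$, use $G_n$ from Proposition 3.1 or Proposition 4.1. In every case $d_n\ge5$, so all the probabilities are irradical. ∎
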